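# A Short Proof of Convergence for the Cutting-Plane and Partial-Sampling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Chen and Powell's convergence theorem for the cutting-plane and partial-sampling (CUPPS) algorithm. The setting is theirs: multistage stochastic linear programs with stagewise independent, finitely supported right-hand sides and nonempty bounded feasible regions, sampled independently at each iteration. The proof follows the set on which each approximation equals the true recourse function. This set is a union of faces of finitely many fixed polyhedra, so it can grow only finitely often. It follows that, with probability one, the first-stage values and decisions are optimal after finitely many iterations. The dual solutions need not be extreme points.

**Keywords:** Multistage stochastic programming; Cutting plane; Sampling; Polyhedral function; Finite convergence

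## 1 Introduction

Planning problems in energy, transportation and finance are often modeled as multistage stochastic linear programs with recourse. Since the number of scenarios grows exponentially with the number of stages, they are commonly solved by sampling-based cutting-plane methods such as stochastic dual dynamic programming (SDDP) (Pereira and Pinto [9]; see Füllner and Rebennack [2] for a review). The CUPPS algorithm of Chen and Powell [1] solves only one linear program per stage in each iteration, and assembles its cuts from stored dual solutions. Their main result (Theorems 5.4 and 5.5 of the report version of [1]) states that, with probability one, the first-stage values converge to the optimal value and every accumulation point of the first-stage decisions is optimal.

Convergence proofs for such methods fall into two broad classes: those that estimate approximation errors and those that count cuts.

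The first class includes the original proof, which extracts nested convergent subsequences, and its extension by Linowsky and Philpott [8]. Philpott and Guan [10] pointed out that both rely on an unstated independence assumption. Girardeau et al. [3] and Guigues [4] treat convex problems by compactness and Lipschitz estimates. Lan [6] bounds the number of SDDP iterations by counting points at which the error is small, and Leclère [7] obtains bounds polynomial in the horizon by telescoping the errors along the sampled path. These last two analyses use Lipschitz bounds and cuts that are tight, or nearly so, at the trial point. A CUPPS cut need not be tight.

The second class begins with Philpott and Guan [10], whose proof is the simplest we know that covers CUPPS. They show that extreme dual solutions can produce only finitely many distinct cuts, and deduce finite convergence with probability one. Shapiro [12] argues similarly for SDDP, and Guigues and Bandarra [5] give a detailed version that allows cut selection.

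We give a simpler proof, under the assumptions of [1]:

(A1) The random data of distinct stages are independent.

(A2) Each stage has finitely many outcomes.

(A3) Only the right-hand sides are random.

(A4) Each stage problem has a nonempty bounded feasible region, for every outcome and every feasible sequence of earlier decisions.

The proof has the following features:

a) The only finiteness it needs is that of the faces of the true recourse functions, which do not depend on the run.

b) It uses no subsequences, error estimates or bounds on dual solutions.

c) It does not need the approximations to stop changing. Any optimal primal and dual solutions may be used, and ties need not be broken consistently.

d) Its probabilistic part is a single inequality, which also bounds the expected number of iterations that are not optimal.

Two ingredients come from earlier work. The backward induction on exactness is in the spirit of [10, 12]. The device of bounding from below the probability of a productive iteration is used by Lan [6], and by Zou et al. [13] for binary states. Our contribution is to measure progress by faces of the true recourse functions. The underlying geometric fact is classical, but we are not aware of its use for this purpose.

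Section 2 formulates the problem and compares the idea with cut counting. Section 3 states the algorithm. The proof occupies Sections 4 and 5, and Section 6 concludes.

## 2 Core Idea and Comparison

There are $T\ge 2$ stages. We use the following notation:

- $\Omega_t=\{\omega_{t1},\dots,\omega_{tq_t}\}$ is the set of right-hand sides in stage $t$, with probabilities $p_{ti}>0$. In the first stage, $\Omega_1=\{b_1\}$.
- A *scenario* is an element of $\Omega_2\times\dots\times\Omega_T$, and $p=\prod_{t=2}^T\min_i p_{ti}>0$ is the smallest probability of a scenario.
- $Y_t(x,\omega)=\{y\ge 0 : A_ty=\omega-B_{t-1}x\}$ is the feasible region in stage $t$, with $B_0=0$.
- $X_t$ is the set of reachable decisions: $X_0=\{0\}$, and $X_t$ is the union of the sets $Y_t(x,\omega)$ over $x\in X_{t-1}$ and $\omega\in\Omega_t$.

For $x\in X_{t-1}$ and $\omega\in\Omega_t$, the stage problem and the expected recourse function are

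$$
[\mathbf{LP}_t]\qquad Q_t(x,\omega)=\min_{y\in Y_t(x,\omega)}\ c_t^\top y+\bar Q_{t+1}(y),\qquad \bar Q_t(x)=\sum_{i=1}^{q_t}p_{ti}\,Q_t(x,\omega_{ti}),
$$

with $\bar Q_{T+1}\equiv0$. The optimal value of the program is $Q_1=Q_1(0,b_1)$.

To see the idea, take $T=2$ and suppose for the moment that each cut touches $\bar Q_2$ at the trial point. If the approximation already equals $\bar Q_2$ at that point, the point is optimal. Otherwise, the new cut enlarges the set on which the two agree. A cut touches the polyhedral function $\bar Q_2$ along a whole face of its graph, so this can happen only finitely often. To handle CUPPS, we apply the same observation to the functions $Q_t(\cdot,\omega)$ as well.

By comparison, the cut-counting proof has three steps.

1. An induction over the stages classifies the dual extreme points of the ever-growing approximate problems, and shows that there are finitely many possible cuts.
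2. The approximations therefore stop changing at some random time, and define a limiting policy.
3. Every scenario recurs after that time, and a backward induction shows that this policy is optimal.

We replace the first step by the observation above, omit the second, and carry out the backward induction within a single iteration.

## 3 The CUPPS Algorithm

For each $t=2,\dots,T$, iteration $k$ produces a *dual function* $d_t^k(x,\omega)$ and a *cut* $g_t^k(x)$, both affine in $x$. At the start of iteration $k$, the approximations of $\bar Q_t$ and $Q_t$ are

$$
F_t^k(x)=\max\{L,\ g_t^1(x),\dots,g_t^{k-1}(x)\},\qquad G_t^k(x,\omega)=\max_{j<k}\ d_t^j(x,\omega),
$$

with $G_t^1\equiv-\infty$ and $F_{T+1}^k\equiv0$. The initial cut $L$ is a constant, possibly $-\infty$, with $L\le\bar Q_t$ on $X_{t-1}$ for $t=2,\dots,T$. The approximate stage problem is

$$
[\mathbf{AP}_t]\qquad \hat Q_t^k(x,\omega)=\min_{y\in Y_t(x,\omega)}\ c_t^\top y+F_{t+1}^k(y).
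$$

Writing $F_{t+1}^k(y)=\max_j(\alpha_j-\beta_j^\top y)$, this is a linear program whose dual is

$$
\max_{\pi,\ \rho\ge0}\Big\{\pi^\top(\omega-B_{t-1}x)+\sum_j\rho_j\alpha_j\ :\ A_t^\top\pi+\sum_j\rho_j\beta_j\le c_t,\ \ \sum_j\rho_j=1\Big\}. \tag{1}
$$

**Step 0:** Set $k=1$. Throughout, $x_0^k=0$ and $\omega_1^k=b_1$.

**Step 1:** Solve $[\mathbf{AP}_1]$, obtaining a solution $x_1^k$ and the value $\hat Q_1^k$.

**Step 2:** For $t=2,\dots,T$ in turn, draw $\omega_t^k\in\Omega_t$ with probabilities $p_{ti}$, independently of all earlier draws. Solve $[\mathbf{AP}_t]$ at $(x_{t-1}^k,\omega_t^k)$, obtaining a solution $x_t^k$ and an optimal dual solution $(\pi,\rho)$. Let $d_t^k(x,\omega)$ be the objective of (1) at this $(\pi,\rho)$. For each $i$, choose $j(i)\le k$ maximizing $d_t^j(x_{t-1}^k,\omega_{ti})$, and form the cut

$$
g_t^k(x)=\sum_{i=1}^{q_t}p_{ti}\,d_t^{j(i)}(x,\omega_{ti}). \tag{2}
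$$

**Step 3:** Increase $k$ by one and return to Step 1.

Storing $d_t^k$ is the same as storing $(\pi,\rho)$ and padding $\rho$ with zeros as cuts are added. So this is the algorithm of [1], except that $(\pi,\rho)$ need not be an extreme point. Ties may be broken by any rule that depends only on the draws made so far. A rule with its own independent randomness is covered by conditioning on that randomness.

Chen and Powell take $L=-\infty$. In that case, cuts equal to $-\infty$ are omitted from (1). As long as $F_{t+1}^k\equiv-\infty$, the problem $[\mathbf{AP}_t]$ returns any feasible point and we set $d_t^k\equiv-\infty$. We count the constant $-\infty$ as affine.

The constraints of (1) do not involve $(x,\omega)$. Weak and strong duality therefore give

$$
d_t^k\le\hat Q_t^k\ \text{ on } X_{t-1}\times\Omega_t,\quad\text{with equality at }(x_{t-1}^k,\omega_t^k), \tag{3}
$$

and the choice of $j(i)$ gives

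$$
g_t^k(x_{t-1}^k)\ \ge\ \sum_{i=1}^{q_t}p_{ti}\,G_t^k(x_{t-1}^k,\omega_{ti}). \tag{4}
$$

## 4 Preliminary Results

In this section we show that the approximations are lower bounds, and that the sets on which they are exact change only finitely often. We use three textbook facts (see Schrijver [11]):

- A projection of a polyhedron is a polyhedron.
- A polyhedron has finitely many faces, where the polyhedron itself counts as a face.
- As a function of its right-hand side, the optimal value of a linear minimization problem agrees, wherever it is finite, with the maximum of finitely many linear functions.

By the first fact, each $X_t$ is a finite union of polyhedra, one for each sequence of outcomes. The first lemma records two standard properties.

**Lemma 4.1** *Let $2\le t\le T$, $\omega\in\Omega_t$ and $k\ge1$. On $X_{t-1}$,*

*(a) each of $Q_t(\cdot,\omega)$ and $\bar Q_t$ is the maximum of finitely many real affine functions;*

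*(b) $G_t^k(\cdot,\omega)\le Q_t(\cdot,\omega)$ and $F_t^k\le\bar Q_t$.*

**Proof:** We use backward induction on $t$, starting from $F_{T+1}^k=\bar Q_{T+1}=0$.

(a) If $\bar Q_{t+1}$ is such a maximum on $X_t$, then $[\mathbf{LP}_t]$ is a linear program whose right-hand side is affine in $x$. Its value is finite by (A4). So $Q_t(\cdot,\omega)$ is such a maximum, and hence so is the average $\bar Q_t$.

(b) If $F_{t+1}^k\le\bar Q_{t+1}$ on $X_t$ for all $k$, then (3) gives $d_t^k\le\hat Q_t^k\le Q_t$ for all $k$. By (2), $g_t^k\le\bar Q_t$ for all $k$. ∎

The *contact sets* of $\bar Q_t$ and of $Q_t(\cdot,\omega)$ at the start of iteration $k$ are

$$
\{x\in X_{t-1}:F_t^k(x)=\bar Q_t(x)\}\quad\text{and}\quad\{x\in X_{t-1}:G_t^k(x,\omega)=Q_t(x,\omega)\}.
$$

The approximations are lower bounds that never decrease, so these sets never shrink. Call an iteration *productive* if it enlarges at least one contact set.

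**Lemma 4.2** *There is a number $N$, depending only on the problem, such that every run has at most $N$ productive iterations.*

**Proof:** Let $f$ be one of the functions $\bar Q_t$ or $Q_t(\cdot,\omega)$, where $2\le t\le T$. By Lemma 4.1(a), $X_{t-1}$ is a finite union of polyhedra $P$ on each of which $f$ is affine. Fix these polyhedra, and call their nonempty faces the *cells* of $f$.

If $a$ is affine and $a\le f$ on $X_{t-1}$, then $f-a$ is affine and nonnegative on each $P$. Its zero set in $P$ is therefore empty or a face. By Lemma 4.1(b), the approximation of $f$ is a maximum of such functions $a$, so the contact set of $f$ is a union of cells. Each time this set grows, it gains a cell. Take $N$ to be the total number of cells of all the functions $f$. ∎

## 5 Limiting Behavior of the Algorithm

Lemma 5.1 shows that an iteration with no chance of being productive is already optimal. Theorem 5.2 then counts the other iterations, and Theorem 5.3 is the result of Chen and Powell.

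Fix the draws of the first $k-1$ iterations. This fixes all the functions $F_t^k$ and $G_t^k$, and each scenario then determines one possible execution of iteration $k$. Call iteration $k$ *optimal* if, for every scenario and every $t=1,\dots,T$, the decision $x_t^k$ solves $[\mathbf{LP}_t]$ at $(x_{t-1}^k,\omega_t^k)$ and $\hat Q_t^k=Q_t$ at that point.

**Lemma 5.1** *If no scenario makes iteration $k$ productive, then iteration $k$ is optimal.*

**Proof:** We show by backward induction on $t=T,\dots,1$ that

$$
F_{t+1}^k(x_t^k)=\bar Q_{t+1}(x_t^k)\quad\text{for every scenario.} \tag{5}
$$

This suffices. Indeed, (5) and Lemma 4.1(b) give

$$
Q_t(x_{t-1}^k,\omega_t^k)\ \le\ c_t^\top x_t^k+\bar Q_{t+1}(x_t^k)\ =\ \hat Q_t^k(x_{t-1}^k,\omega_t^k)\ \le\ Q_t(x_{t-1}^k,\omega_t^k), \tag{6}
$$

so equality holds throughout (6).

For $t=T$, both sides of (5) are zero. Suppose that (5) holds for some $t\ge2$. Fix a scenario and let $x=x_{t-1}^k$.

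Replace the stage-$t$ outcome of this scenario by any $\omega\in\Omega_t$. This does not change $x$, which is computed before that outcome is drawn. In the resulting execution, (3) and (6) give $d_t^k(x,\omega)=Q_t(x,\omega)$. That execution is not productive, so $x$ was already in the contact set of $Q_t(\cdot,\omega)$. Thus

$$
G_t^k(x,\omega)=Q_t(x,\omega)\quad\text{for every }\omega\in\Omega_t .
$$

Now return to the original scenario. By (4), its cut satisfies $g_t^k(x)\ge\bar Q_t(x)$, and equality holds by Lemma 4.1(b). This execution is not productive either, so $x$ was already in the contact set of $\bar Q_t$. That is, $F_t^k(x)=\bar Q_t(x)$, which is (5) for $t-1$. ∎

**Theorem 5.2** *Under (A1)–(A4), the expected number of iterations of the CUPPS algorithm that are not optimal is at most $N/p$. Hence, with probability one, all but finitely many iterations are optimal.*

**Proof:** Whether iteration $k$ is optimal depends only on the draws of earlier iterations. If it is not optimal, then by Lemma 5.1 some scenario makes it productive. Given the earlier draws, that scenario is drawn with probability at least $p$. Therefore

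$$
p\cdot\Pr(\text{iteration }k\text{ is not optimal})\ \le\ \Pr(\text{iteration }k\text{ is productive}).
$$

Summed over $k$, the right side is the expected number of productive iterations, which is at most $N$ by Lemma 4.2. This proves the bound. A count with finite expectation is finite with probability one. ∎

**Theorem 5.3** (Chen and Powell [1]) *Under (A1)–(A4), with probability one, $\hat Q_1^k$ converges to $Q_1$ and every accumulation point of $\{x_1^k\}$ is an optimal solution of $[\mathbf{LP}_1]$.*

**Proof:** By Theorem 5.2, with probability one, $\hat Q_1^k=Q_1$ and $x_1^k$ solves $[\mathbf{LP}_1]$ for all large $k$. The solution set of $[\mathbf{LP}_1]$ is closed, because $\bar Q_2$ is continuous on the polyhedron $X_1$ by Lemma 4.1(a). ∎

**Remark 5.4** Theorem 5.2 covers runs to which cut counting does not apply. Let $T=2$ and $L=0$. In the first stage, minimize $u+\bar Q_2(u)$ subject to $u+s=1$ and $u,s\ge0$. Let $\bar Q_2(u)=\min\{y:y=u,\ y\ge0\}$. Every iteration chooses $u=0$, where every $\pi\le1$ is dual optimal. Suppose that iteration $k$ returns $\pi=k/(k+1)$ and that ties in (2) favor the newest dual function. Then $F_2^{k+1}(u)=ku/(k+1)$. There are infinitely many distinct cuts and the approximation changes in every iteration, yet the contact set of $\bar Q_2$ is always $\{u=0\}$.

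## 6 Conclusions

We have proved the convergence theorem for CUPPS under its original assumptions, using linear programming duality, the finiteness of the faces of a polyhedron, and one expectation bound. The argument also gives the finite convergence established by Philpott and Guan [10], without requiring extreme dual solutions.

The bound $N/p$ is at least the number of scenarios and provides no stopping test, so it should not be read as a practical estimate of running time. The proof also depends on the recourse functions being polyhedral. For nonlinear convex problems and for convergence rates, see [3, 4, 6, 7].
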